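# Exact semicircle and weak-clustering spectra in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a random network with average degree $k$ is often approximated by the semicircle law or, in the presence of triangles, by a skewed law that solves a cubic equation. Neither formula is exact for the Poisson networks from which it is derived. Here we ask whether they are exact for any network. We prove that, for every sufficiently large real $k$, the semicircle law of variance $k$ is the limiting eigenvalue distribution of simple unweighted graphs with all degrees at most $2k$. The same holds for the cubic law when its parameters assign at least a fixed positive fraction of the edges to triangles and $k$ is large in terms of that fraction. Both statements persist under small analytic perturbations that keep the mean zero and, in the first case, the symmetry. The networks are disjoint unions of modules, and the threshold for $k$ is not explicit.

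## I. Introduction

Closed formulas for the spectra of networks are usually obtained by assuming that the degrees are large. This assumption yields the semicircle law for Poisson random graphs [1]. For the clustered networks of Newman and Miller [2,3], Peron, Ji, Kurths and Rodrigues [4] obtained in the same way a cubic equation, whose solution displays the skewness caused by triangles. The exact equations for these networks are now known [5,6], and Ref. [6] shows that large-degree formulas deviate from them.

The cubic law nevertheless has a curious property. For large finite degree it is a true probability distribution with only two nonzero free cumulants, a phenomenon discovered by Bercovici and Voiculescu [7] (see also Ref. [8]). It also has the right numbers of edges and triangles. One may therefore ask whether it is the exact spectrum of some other network of bounded degree.

To our knowledge this is unanswered even without triangles. Random regular graphs of fixed degree follow the Kesten–McKay law [9]. The semicircle appears when the degree diverges and the eigenvalues are rescaled, both in random graphs [10,11] and in recent algebraic constructions [12]. Inverse results for graphs prescribe a single eigenvalue [13] or the limiting spectral radius [14]. Whole distributions have been prescribed for the conjugates of algebraic integers, by Smith [15] and then by Orloski and Sardari [16], but their polynomials need not be characteristic polynomials of graphs. Graph spectra obey further constraints, especially near their upper end [17–19]. These leave little room: for integer $k$, the semicircle of variance $k$ has the same support as the spectrum of the $(k+1)$-regular tree.

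Here we show that the answer is affirmative for large $k$, both without triangles and with a fixed positive fraction of edges in triangles. We argue by duality, in the spirit of the test-function inequalities discussed in Ref. [15]. If the law were not attainable, some function would have a negative average under it and a nonnegative average under every attainable spectrum within its support. Two families of networks exclude such a function. The first has spectra with prescribed endpoints, and the second has an arbitrarily narrow peak at a prescribed position. For the latter we borrow the greedy tuning of Shearer [14] and the spectral averaging of Wegner [20].

## II. Network model

In the model of Refs. [2,3], each node is attached to $s$ single edges and $t$ triangles. Put $k=\langle s\rangle+2\langle t\rangle$ and $\tau=2\langle t\rangle$. For Poisson distributed $s$ and $t$, the equations of Ref. [4] for the Stieltjes transform $g(\lambda)=\int d\mu(\lambda')/(\lambda-\lambda')$ reduce to

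$$\lambda=\frac1g+kg+\tau g^2. \tag{1}$$

For any compactly supported law, the relation $\lambda=1/g+R(g)$ at large $\lambda$ defines the transform $R(z)=\sum_j\kappa_jz^{j-1}$ and the free cumulants $\kappa_j$. Equation (1) thus reads $R(z)=kz+\tau z^2$.

We call a law *realizable* if it is a weak limit of adjacency eigenvalue distributions of finite simple graphs with degrees at most $2k$. The number $k$ stays fixed in this limit, and the eigenvalues are not rescaled. We use the same word for positive multiples of such a law.

**Theorem.** *For every $\varepsilon\in(0,1)$ there are $k_0$ and $c>0$ with the following property. Let $k\ge k_0$ be real. Let $\mu$ be a compactly supported probability measure of mean zero whose transform is analytic for $|z|\le2/\sqrt k$ and satisfies there*

$$|R_\mu(z)-kz-\tau z^2|\le c/\sqrt k .$$

*Suppose that either (a) $\varepsilon k\le\tau\le k$, or (b) $\tau=0$ and $\mu$ is symmetric. Then $\mu$ is realizable.*

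We shall use four operations on networks. Disjoint unions show that the realizable laws form a convex set, which is also weakly closed. Cartesian products convolve spectra and add degrees. The tensor product with $K_2$ symmetrizes a spectrum.

The fourth operation extends the model of Refs. [2,3]. Given a list of finite vertex-transitive *blocks*, with repetitions allowed, partition the nodes at random into copies of each block, independently for each entry of the list. Delete repeated edges. As the number of nodes grows, this *superposition* converges locally to a tree of blocks, and the spectral moments converge. The diagonal resolvent entry of the limit satisfies $\lambda=1/g+\sum_B\Sigma_B$, where $\Sigma_B$ accounts for excursions through the block $B$. The Schur complement on $B$ gives $g=g_B(1/g+\Sigma_B)$, that is, $\Sigma_B=R_B(g)$. Hence the transforms of the blocks add, which is Voiculescu's rule [21].

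## III. Spectra of bounded-degree networks

In this section we prove the theorem. We first obtain a separating function $P$ (Sec. III A) and construct spectra with prescribed endpoints (Sec. III B). We then use narrow peaks to bound the oscillations of $P$ (Sec. III C). Finally, we reach a contradiction as $k\to\infty$ (Sec. III D).

### A. Laws near the semicircle

At a scale $L$ we write $\mathcal R(w)=L^{-1}R(w/L)$, the transform of the law of $\lambda/L$. Errors in $\mathcal R$ are measured in the supremum norm on $|w|<1.01$. The semicircle $\sigma(x)=\sqrt{4-x^2}/2\pi$ has $\mathcal R(w)=w$. The following is a form of the argument of Ref. [7].

**Lemma 1.** *Every analytic $\mathcal R$ with real coefficients that is close enough to $w$ is the transform of a density $h(x)\sqrt{(b-x)(x-a)}$ on $[a,b]$. The function $h$ is analytic in a fixed neighborhood of $[-2,2]$, and $(a,b,h)$ depends analytically on $\mathcal R$. Moreover, $\delta a=\delta\mathcal R(w_-)$ and $\delta b=\delta\mathcal R(w_+)$, where $w_\pm\approx\pm1$ are the critical points of $1/w+\mathcal R(w)$.*

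*Proof.* For $x$ near $[-2,2]$, Rouché's theorem gives exactly two solutions $w_1,w_2$ of $1/w+\mathcal R(w)=x$ in $|w|<1.005$. The function $(w_1-w_2)^2$ is analytic in $(x,\mathcal R)$ and close to $x^2-4$. It therefore equals $(2\pi h)^2(x-a)(x-b)$, where $h\approx1/2\pi$ and $a,b$ are the critical values. Outside a smaller neighborhood of $[-2,2]$ there is exactly one solution $g(x)$ in $|w|<1$, and $g\sim1/x$ at infinity. It continues inward as $(w_1+w_2)/2-\pi h\sqrt{(x-a)(x-b)}$. Stieltjes inversion gives the density. ∎

At the semicircle, $\delta g=-g'\,\delta\mathcal R(g)$. With $x=2\cos\theta$, the perturbation $w^{j-1}$ thus changes the density to first order by

$$C_j(x)=\frac{\cos j\theta}{2\pi\sin\theta}.$$

In particular,

$$C_2-C_4=(x^2-1)\sigma,\qquad C_3-C_5=(x^3-2x)\sigma. \tag{2}$$

Suppose now that the theorem fails. Then there is a sequence of nonrealizable laws $\mu$, all in the same case, with $k\to\infty$ and $c\to0$. Limits below refer to this sequence, whose index we omit. By Lemma 1, the support $I$ of $\mu$ has length $4L$, with $L^2=k+O(1)$, and midpoint $\lambda_0=\tau/k+o(1)$.

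Write $P[\nu]=\int P\,d\nu$. The Hahn–Banach theorem supplies a continuous function $P$ on $I$ such that

$$P[\mu]<0,\qquad P[\nu]\ge0\quad\text{for all realizable $\nu$ supported in }I. \tag{3}$$

In case (b), symmetrization allows us to take $P$ even.

### B. Spectra with prescribed endpoints

We say that a law *fits* an interval $J$ of length $4L$ if its support lies in $J$ and, after division by $L$, its endpoints are within $O(L^{-300})$ of those of $J$. Let $S_\gamma(w)=\gamma w/(1-\gamma w)$.

**Lemma 2.** *Fix $\gamma>0$, small in terms of $\varepsilon$. There is $\beta_0>0$ for which the following holds.*

*(i) Let $L$ be any large number. Let $J$ have length $4L$, with midpoint in $[\varepsilon/2,\beta_0L]$ in case (a) and at zero in case (b). Then $J$ is fitted by a superposition with*

$$\mathcal R=vw+\beta S_\gamma+O(1/L), \tag{4}$$

*uniformly in $J$, where $(v,\beta)$ is close to $(1,0)$ and $\beta\ge0$. In case (b), $\beta=0$. In case (a) with bounded midpoint,*

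$$\mathcal R=w+L^{-1}(mS_\gamma+\alpha w+\alpha'w^2)+o(1/L), \tag{5}$$

*where $m,\alpha,\alpha'$ are bounded and $m\ge1$.*

*(ii) The interval $I$ is also fitted by a realizable law with*

$$\mathcal R-\mathcal R_\mu=\eta L^{-2}(w-w^3)+o(L^{-2}),\qquad \tfrac14\le\eta\le\tfrac34. \tag{6}$$

*Proof.* Let $B_d=K_{d+1}$ in case (a) and $B_d=K_{d,d}$ in case (b), with $B_0$ edgeless. In case (b) there is only one endpoint to adjust, and we omit everything that concerns odd cumulants, triangles, $K_4$ or large blocks.

The $j$th moment of $B_d$ is $[d^j+(-1)^jd]/(d+1)$ in case (a), and $d^{j-1}$ for even $j$ in case (b). By the moment–cumulant formula, $\kappa_j(B_d)$ is a polynomial in $d$ of the form $d^{j-1}+O(C^jd^{j-2})$. In particular, the *large block* $B_{\lfloor\gamma L\rfloor}$ contributes $L^{-1}[S_\gamma+O(1/L)]$ to $\mathcal R$. We allow real multiplicities in intermediate steps, and we aim at rescaled endpoints displaced inward by $L^{-300}$.

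*Fine adjustment.* Put

$$\ell=\lceil\log L\rceil,\qquad s_j=\ell^{2^j},\qquad e_j=(j-1)!\,s_j^{j-1}L^{-j}.$$

Let move $j$ add $(-1)^{j-1-i}\binom{j-1}{i}$ copies of $B_{is_j}$ for each $0\le i<j$. This is a finite difference of order $j-1$. It preserves the cumulants of order below $j$ and changes $\mathcal R$ by $e_j[w^{j-1}+o(1)]$.

To permit removals, we always include a reservoir of $\lceil L^2/(\ell s_j^3)\rceil$ copies of each block in move $j$, for $4\le j\le302$. It contributes $o(L^2)$ to each of $\kappa_2,\kappa_3,\kappa_4$.

Suppose the endpoints are in error by $O(e_{j-1})$, with $j\ge4$. The vectors $(w_-^{j-1},w_+^{j-1})$ and $(w_-^j,w_+^j)$ are independent. By Lemma 1 and the inverse function theorem, real multiples of moves $j$ and $j+1$ remove the error. Rounding these multiples leaves an error $O(e_j)$. We apply this for $j=4,\dots,301$. In case (b) we apply the even moves one at a time.

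Move 4 is used $O(L)$ times, and move $j\ge5$ is used $O(L+e_{j-2}/e_j)$ times. The reservoir suffices, because

$$\frac{e_{j-2}}{e_j}\,\frac{\ell s_j^3}{L^2}=O\big(\ell\, s_{j-2}^{13-3j}\big)\to0 .$$

An initial error $O(e_3)$ can therefore be corrected to the required accuracy, changing $\mathcal R$ by only $O(e_3)=o(L^{-2})$.

*Coarse adjustment.* We now vary the numbers of edges, triangles and blocks $B_\ell$. As coordinates we use the total cumulants $\kappa_2,\kappa_3,\kappa_4$ of all blocks other than the large ones. A unit change of $\kappa_j$ changes $\mathcal R$ by $L^{-j}[w^{j-1}+o(1)]$. Edges and triangles contribute nothing to $\kappa_2+\kappa_4$, whereas $K_4$ contributes $6$ and $B_\ell$ contributes $[1+o(1)]\ell^3$.

Rounding the numbers of triangles and of $B_\ell$ at fixed $\kappa_2$ causes an error $O(e_3)$. It is thus enough to attain the endpoints with positive multiplicities, with $\kappa_2$ an integer, and with an integer number $m$ of large blocks.

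For (i), start with $\varepsilon L^2/10$ triangles and no $B_\ell$, and solve for real $\kappa_2$ and $m$. At fixed length, the unscaled midpoint is $\varepsilon/5+o(1)$ when $m=0$. Its derivative in $m$ lies between $\gamma^2/2$ and $2\gamma^2$ while $m/L$ is small. For small $\beta_0$ there is hence a solution with $m\ge2$, and $m$ is bounded if the midpoint is bounded.

Round $m$ down and restore the endpoints using edges and triangles. Their numbers change by at most $C\gamma L^2$, so both remain positive and of order $L^2$. Next, lower $\kappa_2$ to an integer, by an amount between 1 and 2, and restore the endpoints using $\kappa_3$ and $\kappa_4$. This changes $\kappa_3$ by $O(L)$. Since $w_-w_+<0$, it raises $\kappa_4$ by an amount of order $L^2$. The number of $B_\ell$ is then positive and of order $L^2/\ell^3$. Equations (4) and (5) follow, with $\beta=m/L$.

For (ii), use no large blocks and include $\lfloor\tau/60\rfloor$ copies of $K_4$. Choose $\kappa_2=k+\eta\in\frac12\mathbb Z$ with $\frac14\le\eta\le\frac34$. Matching the endpoints gives $\kappa_3=\tau+o(L)$ and $\kappa_4=-\eta k+o(k)$, which is Eq. (6). Up to $o(k)$, the blocks $B_\ell$ must supply $(1-\eta)k-\tau/10\ge3k/20$ to $\kappa_2+\kappa_4$. To the same accuracy there are $9\tau/20$ triangles and $k-19\tau/20\ge k/20$ edges. The multiplicities are therefore admissible, except that we may need half an edge.

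*Half an edge.* Divide the nodes into two equal groups. Use $n=\lfloor k/25\rfloor$ of the edge blocks as perfect matchings between the groups, and place all other whole blocks inside each group. Implement the half edge as a perfect matching inside the first group only.

Let $G_1,G_2$ be the diagonal resolvent entries at the ends of an edge. The Schur complement on that edge shows that $y=G_i\Sigma_i$ is the same at both ends and satisfies $y(1+y)=G_1G_2$. Write $y=Y(g_1g_2)$, where $g_i=LG_i$, so that $Y(p)=p/L^2+O(L^{-4})$. With $x=\lambda/L$, the two groups obey

$$xg_{1,2}=1+g_{1,2}\mathcal R_0(g_{1,2})+nY(g_1g_2)+(\tfrac12\pm\xi)Y(g_{1,2}^2).$$

Here $\xi=\frac12$, and $\mathcal R_0=\frac{24}{25}w+o(1)$ on $|w|<2$ describes the whole blocks inside a group.

Set $g_{1,2}=w(1\pm\Delta)$, so that $w$ is the Stieltjes transform of the network. Eliminating $x$ gives an equation that tends to

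$$\Delta\big[1-\tfrac{23}{25}w^2(1-\Delta^2)\big]=0 .$$

Its root $\Delta=0$ is simple for $|w|\le1.02$. The implicit function theorem thus determines $x-1/w$ analytically in $w$, in $\mathcal R_0$ and in $\xi/L^2$, on fixed neighborhoods. The result is even in $\xi$, and at $\xi=0$ it is the additive transform with half an edge. The true transform therefore differs from the additive one by $O(L^{-4})$, as does its derivative in $\mathcal R_0$. The fine adjustment applies unchanged. ∎

### C. Narrow spectral peaks

Lemma 2 leaves a small error at the endpoints, which a rapidly oscillating $P$ could detect. To exclude this we construct narrow peaks on a much smoother background. Let $V(f)$ denote the total variation of $f$ on $\mathbb R$.

Consider an infinite rooted tree $T$ in which every node has one, two or three children. For $E\ge100$, the root resolvent entries of its descendant subtrees satisfy

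$$g_i=\Big(E-\sum_{i'\text{ child of }i}g_{i'}\Big)^{-1}\in\Big[\frac1E,\frac1{E-1}\Big].$$

For an integer $q\ge100$, we say that $(T,q)$ has *position* $E\ge q$ if $g_{\rm root}=1/q$. The path has position $q+1/q$, and the binary tree has position $E_0=q+2/q$.

Every $E$ in some interval $[E_0,E_0+\epsilon_0]$, with $\epsilon_0=\epsilon_0(q)>0$, is a position. To see this, start with the binary tree. Giving a node at depth $j$ a third child, with binary descendants, increases $g_{\rm root}$ by a product of $2j+3$ factors in $[1/E,1/(E-1)]$. Choose $j_0$ so that

$$2^jE^{-2j-3}>(E-1)^{-2j-1}\qquad(j\ge j_0,\ q\le E\le q+1).$$

For small $\epsilon_0$, the initial deficit $1/q-g_{\rm root}$ lies in $[0,(E-1)^{-2j_0-1}]$. At each successive depth $j\ge j_0$, add third children as long as the deficit stays nonnegative. At least $2^j$ nodes are available, so the process stops with a deficit below $(E-1)^{-2j-3}$. The limiting tree has position $E$.

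**Lemma 3.** *Let $(T,q)$ have position $E$, and let $T_n$ be its truncation at depth $n\ge2$. There are graphs of degree at most $q+7$ whose limiting spectral density, normalized to mass $(q+1)|T_n|$, is $\psi+\omega$. The peak $\psi$ is a probability density supported within $q^{-n/2}$ of $E$. The background $\omega\ge0$ is supported in $[-14,14]$. For an absolute constant $C_0$,*

$$V(\psi)\le(C_0q^4)^n,\qquad V(\omega)\le qC_0^n .$$

*Proof.* Let $\Pi_j$ project onto depth $j$, and let $Z$ run through cubic graphs of growing girth. Identifying graphs with their adjacency matrices, take

$$T_n\otimes1\otimes1+\Pi_0\otimes K_{q+1}\otimes1+\Pi_n\otimes1\otimes Z .$$

For each eigenvalue $z$ of $Z$, this matrix has one summand $M_q(z)=T_n+q\Pi_0+z\Pi_n$ and $q$ summands $M_{-1}(z)$. In the limit, $z$ has the Kesten–McKay density $\varrho$, which has bounded variation and support in $[-3,3]$ [9].

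By interlacing, only the largest eigenvalue of $M_q(z)$ lies outside $[-14,14]$. To locate it, use the vector whose entry at a node is the product of the $g_i$ along the path to that node, omitting the root. Its residual at $E$ is supported at depth $n$ and has norm at most $4\cdot3^{n/2}(q-1)^{-n}\le q^{-n/2}$. We let $\psi$ be the law of this eigenvalue.

The eigenvalue equation determines the entry at a parent from those at one child and that child's children. Working inward from depth $n$, every unit eigenvector $\mathbf y$ with eigenvalue $\lambda$ therefore satisfies

$$\|\Pi_n\mathbf y\|^2\ge|T_n|^{-1}(|\lambda|+9)^{-2n}. \tag{7}$$

By first-order perturbation theory, this bounds from below the slope of each ordered eigenvalue $\lambda_i(z)$.

The sum of the $i$ largest eigenvalues is convex in $z$, with slope in $[0,i]$. Hence $\lambda_i'$ has variation at most $2|T_n|$. If $\lambda_i'\ge s$, the density $\varrho/\lambda_i'$ of $\lambda_i$ has variation at most

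$$V(\varrho)/s+2|T_n|\,\|\varrho\|_\infty/s^2 .$$

Summing, and using $|T_n|\le3^{n+1}$, proves both bounds. ∎

**Lemma 4.** *There are constants $q$ and $\lambda_*$ with the following property. For all large $k$ and $n$, put $\delta=2q^{-n/2}$. There is a probability density $\phi$ on $[-\delta,\delta]$ such that, for every $\lambda\in I$ with $\lambda\ge-\lambda_*-1$ and at distance at least $3\delta$ from the ends of $I$, some density*

$$\phi(\cdot-\lambda)+f_\lambda,\qquad V(f_\lambda)\le CL^4\delta^{-1/10},$$

*is realizable. The signed function $f_\lambda$ is supported in $I$, at distance at least $\delta$ from its ends. In case (a) the same holds for $\lambda\le-\lambda_*$, with $\phi$ reflected.*

*Proof.* Fix an integer $q'\ge\max(q,2/\epsilon_0)$. Every $\lambda$ above a constant $\lambda_*$ can be written as

$$\lambda=2(q+1/q)+E+p(q'+1/q')+(Q+1/Q),$$

with $E\in[E_0,E_0+\epsilon_0]$ and integers $0\le p<q'\le Q$. Indeed, $p$ adjusts the fractional part in steps of at most $\epsilon_0/2$, and $1/Q\le\epsilon_0/2$.

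Take the Cartesian product of the corresponding graphs from Lemma 3. Use depth $n$ for the first two paths and depth $20n$ for all other factors. The degree is $O(L)$.

Let $\phi$ be the convolution of the first two peaks, translated by $-2(q+1/q)$. For large $q$ we have $V(\phi')\le V(\psi)^2\le q^{9n}$. The other peaks have total width $O(q^{-10n})$. The convolution of all peaks thus differs from $\phi(\cdot-\lambda)$ by a function of variation $O(q^{-n})$, supported within $2\delta$ of $\lambda$.

Every other term contains a background factor and is supported in $[-C,\lambda-1]$. Its variation is at most that of this factor times the masses of the others. All factors but one are built on paths, whose masses are linear in $n$. These terms therefore have total variation at most $CLC_1^n$, with $C_1$ absolute. Choosing $q$ large proves the claim for $\lambda\ge\lambda_*$.

To reflect a peak, let $G$ be the product just constructed, and let $\Pi$ project onto depth one in its path with parameter $Q$. The simple graph

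$$G\otimes K_2\otimes1+\Pi\otimes(1+K_2)\otimes Z$$

splits into $-G$ and $G+2z'\Pi$, where $z'$ has density $\varrho$. The first part gives the reflected spectrum.

In the second part, the path acquires a potential $2z'$ at depth one. Equation (7) and the bounds on its background remain valid. Its largest eigenvalue lies in $[Q,Q+2/Q]$. The corresponding unit eigenvector has entry at least $1/(4Q)$ at depth one, so this eigenvalue has slope at least $1/(8Q^2)$ in $z'$. The argument of Lemma 3, applied to $z'$, gives it a density of variation $O(Q^4)$.

The whole second part thus has variation at most $CL^4C_1^n$, after enlarging the absolute constant $C_1$. It is supported in $[-C,\lambda+2/Q+2\delta]$. In case (a), the right end of $I$ exceeds the modulus of the left end by at least $\varepsilon$. As $Q=\lambda-O(1)$, this support stays away from the ends whenever $-\lambda\in I$.

Finally, for $|\lambda|\le\lambda_*+1$, fix an integer $Q_0>2\lambda_*+2$. Convolve the construction at $\lambda+Q_0+1/Q_0$ with the reflection, made as above, of a single path factor of parameter $Q_0$ and depth $20n$. All supports are then bounded independently of $k$, so this works in both cases. ∎

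From now on we also regard $P$ as a function of $x=(\lambda-\lambda_0)/L\in[-2,2]$. Let $\Gamma(y)$ be the supremum of $-\int_JP\,d\lambda$ over intervals $J\subset I$ of length at most $y$, and put $\Gamma=\Gamma(4L)$. Integration over level sets gives

$$\int Pf\,d\lambda\ge-\Gamma\, V(f)\qquad\text{for }f\ge0\text{ supported in }I. \tag{8}$$

**Lemma 5.** *If $d^2u/dx^2=P$, then $\Gamma\le CL^{123}\|u\|_{L^1(-2,2)}$.*

*Proof.* At distance at least $\delta$ from the ends of $I$, the density of $\mu$ exceeds $C^{-1}L^{-3/2}\delta^{1/2}$. Its variation is $O(1/L)$. Apply Eq. (8) to a sufficiently large multiple of this density minus $f_\lambda$. Since $P[\mu]<0$, we get $P[f_\lambda]\le C\Gamma L^5\delta^{-3/5}$. Lemma 4 and Eq. (3) then give

$$P[\phi(\cdot-\lambda)]\ge-C\Gamma L^5\delta^{-3/5}.$$

Let $J$ have length at most $y$, with $y$ small. It lies in one of the two regions of Lemma 4, after a reflection if necessary in case (b). Integrate the last inequality over $J$ with $3\delta$ removed from each end. The resulting mixture of peaks differs from the indicator of $J$ by two monotone pieces, each with values in $[0,1]$ and support of length $4\delta$. If $J$ is shorter than $8\delta$, simply bisect it.

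Choosing $\delta$ comparable to $y^{3/2}$, with $4\delta\le y^{3/2}$, we obtain

$$\Gamma(y)\le2\Gamma(y^{3/2})+C\Gamma L^5y^{1/10}.$$

Because $\Gamma(y)\le y\|P\|_\infty$, iteration gives $\Gamma(y)\le C\Gamma L^5y^{1/10}$. In particular, $\Gamma(L^{-60})\le\Gamma/4$.

The indicator of any interval is a smooth compactly supported function plus two monotone end pieces of length at most $L^{-60}$. The smooth function has second derivative $O(L^{122})$ in $x$. Integrating by parts gives $\Gamma\le\Gamma/2+CL^{123}\|u\|_1$. ∎

### D. The limit of large degree

We now work in the variable $x$. Fix an odd test function $\varphi_0$ on $(-2,2)$ with $\int x\varphi_0\,dx\ne0$. Adding a multiple of $\lambda$ to $P$ preserves Eq. (3), so we may assume $P[\varphi_0]=0$.

The response of $P$ to a square-root endpoint is measured by

$$F_\pm(b)=\int_{-2}^bP(\pm x)\Big(\frac{2+x}{2+b}\Big)^2\sqrt{b-x}\,dx .$$

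Choose a smooth $\chi$ with $\chi(x)+\chi(-x)=1$ and $\chi=0$ for $x\le-1/10$. Define

$$u(x)=\int_{-2}^x(x-y)\chi P\,dy+\int_x^2(y-x)(1-\chi)P\,dy,$$

$$W(b)=\int_{-2}^2|u(x)|\big(|x-b|^{-1/2}+|x+b|^{-1/2}\big)dx .$$

Then $u''=P$. We normalize $P$ by

$$\|u\|_1+\sum_\pm\Big(\int_{-1/10}^2|F_\pm|\,db+|F_\pm(2)|\Big)=1, \tag{9}$$

and we shall show that every term tends to zero.

Consider $f=h(x)\sqrt{(b-x)(x+r)}$ on $[-r,b]$, where $r,b\in[-1/5,2]$ and $b+r$ is bounded away from zero. Subtracting its two leading singularities and integrating by parts twice gives

$$P[f]=\sqrt{b+r}\,\big[h(b)F_+(b)+h(-r)F_-(r)\big]+\int u\tilde f''dx. \tag{10}$$

The remainder $\tilde f$ is $C^1$, vanishes with its derivative at $\pm2$, and satisfies

$$|\tilde f''|\le C\|h\|_{C^2}\big(|x-b|^{-1/2}+|x+r|^{-1/2}\big).$$

The last term in Eq. (10) is therefore at most $C\|h\|_{C^2}[W(b)+W(r)]$ in modulus.

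In the same way, $H(b)=\int_{-2}^b\chi P\sqrt{b-x}\,dx$ equals $\chi(b)F_+(b)+O(W(b))$, so it is bounded in $L^1$. The first term of $u$ is

$$\frac2\pi\int_{-2}^x\frac{H(b)}{\sqrt{x-b}}\,db, \tag{11}$$

and the second has a mirror representation. This integral operator is compact on $L^1$. Along a subsequence, $u\to u_\infty$ in $L^1$, the functions $W$ converge in $L^1$, and $P$ tends to the distribution $P_\infty=u_\infty''$. Since $\int_b^2[(x-b)(2-x)]^{-1/2}dx=\pi$, we also have $W(2)\le C$.

*Inequalities supplied by the networks.* Given a law from Lemma 2, *complete* its density by moving the endpoints under the square root to the prescribed ones, keeping $h$ fixed. This adds a nonnegative function of variation $O(L^{-150})$. By Eq. (8) and Lemma 5, the completed density $f$ satisfies

$$P[f]\ge-o(L^{-2}). \tag{12}$$

This is uniform over the subintervals of $I$ allowed in Lemma 2 whose length is comparable to $L$. It remains true after convolution with a realizable law, provided the support stays in $I$ and the degrees stay at most $2k$.

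By Eq. (10), $|P[h\sqrt{4-x^2}]|\le C\|h\|_{C^2}$. Apply Eq. (12) to the law in Eq. (6), and compare with $P[\mu]<0$. Lemma 1 and Eq. (2) give

$$P[\sigma]\to0,\qquad P[(x^2-1)\sigma]\ge-o(1). \tag{13}$$

In case (a), do the same with Eq. (5) and $J=I$. Because the endpoints agree, the leading part of $\mathcal R-\mathcal R_\mu$ vanishes at $w=\pm1$. This determines $\alpha$ and $\alpha'$, and yields

$$\mathcal R-\mathcal R_\mu=\frac mL\big[\gamma^3(w^3-w)+\gamma^4(w^4-w^2)+O(\gamma^5)\big]+o(1/L).$$

Using Eqs. (2) and (13), and then letting $\gamma\to0$, we find

$$P[(x^3-2x)\sigma]\le o(1). \tag{14}$$

Finally, let $\nu_{r,b}$ be the law on $[-r,b]$ whose transform at scale $(r+b)/4$ has the form $vw+\beta S_\gamma$, with $(v,\beta)$ near $(1,0)$. In particular, $\nu_{r,r}$ is the semicircle $\sigma_r$ of radius $r$. Equations (4), (10) and (12) imply

$$P[\nu_{r,b}]\ge-o(1)\big[1+|F_+(b)|+|F_-(r)|+W(b)+W(r)\big]. \tag{15}$$

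For each fixed $r_0>0$ and $\gamma$, this is uniform over $r_0\le r\le b\le2$ with $b/r$ close enough to one. In case (b) we use it only with $b=r$.

*The even part.* We have

$$(4-x^2)\sigma=\tfrac34\int_0^2r^3\sigma_r\,dr,$$

and Eq. (13) gives $P[(4-x^2)\sigma]\le o(1)$. Cut the integral smoothly between $r_0$ and $2r_0$. The inner piece is a test function with second derivative $O(r_0)$, so it contributes $O(r_0)$. On the outer piece, the negative part of $P[\sigma_r]$ tends to zero in $L^1$ by Eq. (15). Since $r_0$ is arbitrary,

$$\int_{r_0}^2|P[\sigma_r]|\,dr\to0\qquad\text{for every }r_0>0. \tag{16}$$

By Abel inversion, every even test function has the form $\int\vartheta(r^2)\,r\,(r^2-x^2)_+^{1/2}dr$, with $\vartheta$ smooth and zero near $4$. The same cutoff shows that $P_\infty$ annihilates it. Thus $P_\infty$ is odd, and it vanishes in case (b).

*The ends of the interval.* In case (a), average Eq. (15) over $r/b$ with a fixed smooth weight supported just below one. This smooths out the left singularity. The subtraction used in Eq. (10) then gives

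$$F_+(b)\ge-CW(b)-o(1),\qquad \tfrac1{20}\le b\le2. \tag{17}$$

Taking instead $b=2$ in Eq. (15) gives $F_-(r)\ge-C[1+W(r)]$ for $r$ near 2. In both cases, Eq. (10) also gives

$$|F_+(r)+F_-(r)|\le C\big(|P[\sigma_r]|+W(r)\big),\qquad r\ge\tfrac1{20}. \tag{18}$$

These bounds and Eq. (16) show that $F_+$ and $F_-$ are uniformly integrable near 2. In case (b), Eq. (18) suffices, since $F_+=F_-$. Equation (11) now improves the convergence of $u$ to

$$\int|u-u_\infty|\,(4-x^2)^{-1/2}dx\to0. \tag{19}$$

Indeed, the weighted integral of $|u|$ over $[2-\zeta,2]$ is at most $2\int_{2-\sqrt\zeta}^2|H|+O(\zeta^{1/4})$, which is uniformly small, and similarly at $-2$.

*The odd part, in case (a).* On $[-r,r]$ define

$$D_r=-\partial_x^3(r^2-x^2)^{7/2}=105\,x(2x^2-r^2)\sqrt{r^2-x^2}.$$

Then $D_2$ is a positive multiple of $(x^3-2x)\sigma$. Moreover,

$$\partial_rD_r=105\,r\,\frac{4x^3-3r^2x}{\sqrt{r^2-x^2}}$$

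is a positive multiple of $C_3(2x/r)$. Let $\Phi$ be the distributional limit of $r\mapsto P[D_r]$ on $(0,2)$. We claim that $\Phi=0$.

Take the law with transform $w+\beta S_\gamma$, and average its dilates by $r/2$ against a smooth weight $\vartheta(r)\ge0$ of compact support in $(0,2)$. The result is a test function that depends smoothly on $\beta$. By Eq. (15), its pairing with $P_\infty$ is nonnegative for small $\beta\ge0$. The pairing vanishes at $\beta=0$ by parity, so its derivative there is nonnegative. Even $C_j$ do not contribute to this derivative. Dividing by $\gamma^2$ and letting $\gamma\to0$ leaves only $C_3$. Hence $\Phi$ is nondecreasing.

A smooth average of $D_r$ over $[r_0,2r_0]$ has second derivative $O(r_0^2)$, so $\Phi(0^+)=0$. It remains to show that $\Phi(2^-)\le0$. Let $\Lambda>0$ be the limit of $D_2/\sigma$ at $x=2$, and consider

$$f_r=D_2-D_r-\Lambda\,(2\nu_{r,2}-\sigma-\sigma_r).$$

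Its square-root coefficients at all four points $\pm2,\pm r$ are $O(2-r)$. Apply Eq. (10) to each term, average over $r\in[2-\zeta,2]$, and let first $k\to\infty$ and then $\zeta\to0$.

The terms containing $F_\pm$ vanish by Eq. (9) and uniform integrability. The averaged second derivative of the remainder tends to zero pointwise in $(-2,2)$ and is bounded by $C(4-x^2)^{-1/2}$. Its contribution vanishes by Eq. (19) and dominated convergence. The average of $P[f_r]$ therefore tends to zero. Combining this with Eqs. (13)–(16), and using the uniform integrability of $P[D_r]$ near 2, gives $\Phi(2^-)\le0$. Thus $\Phi=0$.

The even distribution $P_\infty'''$ consequently annihilates smooth mixtures of $(r^2-x^2)_+^{7/2}$. Abel inversion applies as before, and the piece cut off near $r=0$ now has fifth derivative $O(r_0^4)$. We conclude that $P_\infty'''=0$. Being odd, $P_\infty$ is a multiple of $x$, and the condition $P[\varphi_0]=0$ makes it zero.

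*The contradiction.* In both cases $P_\infty=0$. Near $-2$, the first term in the definition of $u$ vanishes, and near $2$ the second vanishes. The limit of each has zero second derivative, so $u_\infty=0$. Hence $\|u\|_1$, $\|W\|_1$ and $W(2)$ tend to zero. Also $F_\pm\to0$ as distributions on $(-1/5,2)$.

In case (a), Eq. (17) makes the negative part of $F_+$ vanish in $L^1[1/20,2]$. Distributional convergence and uniform integrability near 2 then give $F_+\to0$ in $L^1[1/15,2]$. Equations (16) and (18) give the same for $F_-$, and for both functions in case (b).

At the endpoint, Eq. (13) gives $F_+(2)+F_-(2)\to0$, which settles case (b). In case (a), Eq. (14) gives $F_+(2)-F_-(2)\le o(1)$, and Eq. (17) gives $F_+(2)\ge-o(1)$. So both values tend to zero.

Only $|b|\le1/10$ remains. We reach it by shifting a small semicircle. The superposition of $M$ copies of $K_d$, with $2\le M<d$, has an atom of mass $1-M/d$ at $-M$. The rest of its spectrum has density [22]

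$$\frac{M\sqrt{[4(M-1)(d-1)-(\lambda-d+2)^2]_+}}{2\pi\,[M(d-1)-\lambda]\,(\lambda+M)}.$$

Take $M=\lfloor L/4\rfloor$ and $d=2M$. After division by $L$, the continuous part has uniformly bounded variation and support in $[-5/4,5/4]$.

Convolve this law with the completed density fitting $[-r,r]$, for $1/8\le r\le3/8$. The support and degree conditions for Eq. (12) hold. For the continuous part, put one derivative on each factor of the convolution. Its contribution is then bounded by a function of $r$ with integral $O(\|u\|_1)$.

By Eq. (10), the atom contributes $F_+(r-M/L)$ and $F_-(r+M/L)$, with positive coefficients of order one, plus terms bounded by $W$. All of these except the first are already known to vanish in $L^1$. The negative part of $F_+$ therefore vanishes in $L^1[-1/9,1/9]$, and distributional convergence gives $F_+\to0$ in $L^1[-1/10,1/10]$.

Repeat the argument with the shifting law symmetrized. The additional terms are $F_+(r+M/L)$, which vanishes in $L^1$, and $F_-(r-M/L)$. This gives the same conclusion for $F_-$.

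Every term in Eq. (9) thus tends to zero. This contradiction proves the theorem. ∎

## IV. Examples

Consider first $\langle t\rangle=0$. For every sufficiently large real $k$, the theorem gives graphs with degrees at most $2k$ and limiting density

$$\rho(\lambda)=\frac{\sqrt{4k-\lambda^2}}{2\pi k}.$$

They can be made bipartite by taking the tensor product with $K_2$.

Some lower bound on $k$ is necessary, by a standard integrality argument (cf. Ref. [15]). The product of the nonzero eigenvalues of a graph is a nonzero integer. Any realizable law without atoms therefore satisfies $\int\log|\lambda|\,d\mu\ge0$. For the semicircle this integral is $(\log k-1)/2$, so we need $k\ge e$.

The most clustered example of Ref. [4] has $\langle s\rangle=0$, so that $\tau=k=2\langle t\rangle$. Equation (1) becomes

$$g^3+g^2-\frac{\lambda}{2\langle t\rangle}\,g+\frac1{2\langle t\rangle}=0 .$$

For all sufficiently large real $\langle t\rangle$, Lemma 1 shows that this defines a probability law, and the theorem shows that the law is realizable. The same holds for any fixed positive value of $\langle t\rangle/k$. The second and third moments are $k$ and $2\langle t\rangle$. The realizing networks thus have, in the limit, the same average degree and the same number of triangles per node as the original model.

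The fourth moment shows how they differ from that model. Equation (1) gives $2k^2$. Counting closed walks in a graph with $N$ nodes, degrees $k_i$ and $N_\square$ four-cycles gives $2\langle k_i^2\rangle-\langle k_i\rangle+8N_\square/N$. Every realization of Eq. (1) must hence satisfy

$$2\,\mathrm{Var}(k_i)+\frac{8N_\square}{N}\to k .$$

Its limiting degree variance is at most $k/2$. The Poisson model of Refs. [2,3] has variance $k+\tau$, so it never follows Eq. (1). Neither does the regular version of that model, for which the left-hand side tends to zero.

As a last example, the theorem allows any real analytic correction to $R$ that vanishes at the origin and obeys the stated bound, provided it is odd when $\tau=0$. This includes $R(z)=kz+\tau z^2+\kappa_4z^3$ with $|\kappa_4|\le ck/8$, of either sign. Infinitely many moments can therefore be varied independently, within small ranges, at a fixed bound on the degrees.

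## V. Conclusions

We have shown that two large-degree approximations are exact spectra of networks of bounded degree. This holds for the semicircle at every sufficiently large variance. It holds for the cubic law of Ref. [4] when $\tau/k$ is bounded away from zero and $k$ is sufficiently large. The realizing networks have much smaller degree fluctuations than the Poisson networks that suggested these laws.

The proof establishes the existence of suitable disjoint unions, but it gives neither their proportions nor a value of $k_0$. In particular, it does not decide the case $\langle t\rangle=30$ plotted in Ref. [4], and it does not cover a positive ratio $\tau/k$ that tends to zero arbitrarily fast. It would be interesting to find the smallest variance at which the semicircle is realizable, and to know whether regular graphs can realize it.

## References

[1] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. E **87**, 012803 (2013).

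[2] M. E. J. Newman, Phys. Rev. Lett. **103**, 058701 (2009).

[3] J. C. Miller, Phys. Rev. E **80**, 020901(R) (2009).

[4] T. K. DM. Peron, P. Ji, J. Kurths, and F. A. Rodrigues, *Spectra of random networks in the weak clustering regime*, arXiv:1310.3389.

[5] M. E. J. Newman, *Spectra of networks containing short loops*, arXiv:1902.04595.

[6] T. M. Pham, T. Peron, and F. L. Metz, *Effects of clustering heterogeneity on the spectral density of sparse networks*, arXiv:2404.08152.

[7] H. Bercovici and D. Voiculescu, Probab. Theory Relat. Fields **103**, 215 (1995).

[8] G. P. Chistyakov and F. Götze, *Characterization problems for linear forms with free summands*, arXiv:1110.1527.

[9] B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[10] I. Dumitriu and S. Pal, Ann. Probab. **40**, 2197 (2012).

[11] L. V. Tran, V. H. Vu, and K. Wang, Random Struct. Algorithms **42**, 110 (2013).

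[12] A. Forey, J. Fresán, E. Kowalski, and Y. Wigderson, *Jacobian graphs*, arXiv:2603.13198.

[13] J. Salez, *Every totally real algebraic integer is a tree eigenvalue*, arXiv:1302.4423.

[14] J. B. Shearer, Linear Algebra Appl. **114/115**, 17 (1989).

[15] A. Smith, *Algebraic integers with conjugates in a prescribed distribution*, arXiv:2111.12660.

[16] B. J. Orloski and N. Talebizadeh Sardari, *Limiting distributions of conjugate algebraic integers*, arXiv:2302.02872.

[17] M. Rahman, *A lower bound on the spectrum of unimodular networks*, arXiv:1609.02209.

[18] M. Frączyk, B. Hayes, M. Sudan, and Y. Zhao, *Spectral non-concentration near the top for unimodular random graphs*, arXiv:2401.07165.

[19] C. Bordenave, *Sparse graphs and their Benjamini–Schramm limits: a spectral tour*, arXiv:2510.10299.

[20] F. Wegner, Z. Phys. B **44**, 9 (1981).

[21] D. Voiculescu, J. Funct. Anal. **66**, 323 (1986).

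[22] C. D. Godsil and B. Mohar, Linear Algebra Appl. **107**, 191 (1988).
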